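# Cross-Frequency Transfer Entropy for Langevin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geweke's spectral Granger causality resolves directed information transfer by frequency, but only for linear models. We construct a spectral decomposition of transfer entropy itself for stationary, dissipative, nonlinear Langevin systems with nondegenerate additive noise of any intensity. Transfer from a block of source variables to the remaining variables is described by a nonnegative measure on pairs (source frequency, target frequency). Its mass is the transfer entropy rate less an explicit remainder. Under a growth condition on the Jacobian, the remainder vanishes whenever the source has no positive conditional Lyapunov exponent. For stable vector Ornstein-Uhlenbeck processes the measure lies on the diagonal and has Geweke's density. Conversely, for a scalar target, a nonzero measure lies on the diagonal only if the target and the source noise are jointly Gaussian. In the Lorenz system with isotropic noise, all transfer out of the third variable is off the diagonal. For conditional transfer entropy we prove a separate single-frequency formula, which is exact under a minimum-phase condition.

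## 1 Introduction

Granger causality (GC) and transfer entropy (TE; Schreiber, 2000) both measure how much the history of a source improves prediction of a target. For Gaussian processes they agree up to a factor of two (Barnett et al., 2009). TE has the advantage of responding to nonlinear dependence. GC has the advantage of a decomposition into nonnegative contributions from individual frequencies (Geweke, 1982, 1984), which is much used in the analysis of neural rhythms.

Building on Wahl et al. (2016), Barnett et al. (2025) apply GC to nonlinear Langevin systems by linearising the dynamics at each point of phase space as a vector Ornstein-Uhlenbeck (VOU) process. They identify spectral decomposition, especially in the conditional case, as a direction for further work. Local linear models can take this only so far. A linear time-invariant model maps each frequency to itself, whereas a nonlinear system may receive information in one band and express it in another. What is needed is a decomposition of the true TE with two frequency arguments.

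Band-pass filtering does not supply one, even for linear systems (Barnett and Seth, 2011). Surrogate tests (Pinzuti et al., 2020) and mutual information between Fourier components (Malladi et al., 2018) detect cross-frequency effects, but do not partition the TE. Recent refinements of spectral GC remain within linear models (Faes et al., 2026). Chicharro (2011) argued that TE has no spectral representation in terms of the recorded signals alone. He and Takahashi et al. (2010) interpreted linear spectral measures as information rates involving innovations. Newton (2016) showed that, for Gaussian diffusions, TE is the rate at which the target learns the initial state and private noise of the source.

We start from that last interpretation, without linearising. Take a noisy copy of the private noise and a noisy copy of the target, and consider the conditional covariance of the two originals given both copies. Its squared norm, integrated over the two signal-to-noise ratios, is twice their mutual information. Being a squared norm, it can be split by Fourier analysis in each argument.

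In finite dimensions this identity follows from the formulas of Guo et al. (2005) and Payaró and Palomar (2009) for derivatives of mutual information. The difficulty is to obtain it for rates, since conditional correlations could spread over unboundedly long lags and their contribution would then be lost. We exclude this by a two-replica argument, related to methods of Kleptsyna and Veretennikov (2008) and Douc et al. (2009) for filter stability.

For dissipative systems with nondegenerate additive noise, our contributions are:

1. A cross-frequency decomposition of the TE from a source block to the rest of the system, exact under a nonlinear form of Geweke's stability condition.
2. A characterisation of the source bands which carry no information.
3. A proof that, for a scalar target, nonzero transfer is free of cross-frequency terms precisely in the Gaussian case.
4. A single-frequency formula for conditional TE, with an explicit minimum-phase remainder.

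## 2 Cross-frequency decomposition of transfer entropy

Consider the Langevin system
$$dy(t)=f(y(t))\,dt+dw(t),\qquad dw(t)\sim\mathcal N(0,\Sigma\,dt),\tag{1}$$
on $\mathbb R^n$. The following is in force throughout.

**Assumption A.** The matrix $\Sigma$ is constant and positive-definite. The drift $f$ is smooth, and $f$ and $J=\nabla f$ grow at most polynomially. For some positive-definite $M$, point $y_*$ and constants $c_0,c_1>0$,
$$(y-y_*)^{\mathsf T}Mf(y)\le c_0-c_1|y|^2 .\tag{2}$$

This covers stable VOU processes and the noisy Lorenz system. By standard Lyapunov theory (Meyn and Tweedie, 1993; Mattingly et al., 2002) there is a unique invariant distribution $\mu$. It is equivalent to Lebesgue measure and integrates $e^{c|y|^2}$ for some $c>0$, and the stationary process is exponentially strongly mixing. We work with this process for $-\infty<t<\infty$.

Partition $y$ into blocks $y_1,y_2,y_3$, where $y_2$ may be empty, and write $\mathsf R=(1,2)$. A block lower-triangular linear change of variables makes $\Sigma=I$ without altering the TE. All formulas below refer to these coordinates. With target $r=y_{\mathsf R}$ and $d$-dimensional source $x=y_3$,
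$$dr=f_{\mathsf R}(y)\,dt+dB,\qquad dx=f_3(y)\,dt+dW,\tag{3}$$
where $B,W$ are independent standard Wiener processes. We call $W$ the *private noise* of the source. Its increments are determined by the path of $y$. We write $W(\varphi)=\int\varphi^{\mathsf T}dW$ and $r(\psi)=\int\psi^{\mathsf T}r\,dt$.

Let $\mathcal R_t$ be the history of $r$ up to time $t$, and put $\hat f(t)=\mathbb E[f(y(t))\mid\mathcal R_t]$. We define the TE rates by their usual expressions for diffusions (cf. Kadota et al., 1971; Spinney et al., 2017):
$$\mathcal T=\mathcal T_{3\to\mathsf R}=\tfrac12\mathbb E|f_{\mathsf R}-\hat f_{\mathsf R}|^2,\qquad \mathcal T_{3\to1|2}=\tfrac12\mathbb E|f_1-\hat f_1|^2.\tag{4}$$
For a VOU process these are half the GC rates of Barnett et al. (2025). This section concerns $\mathcal T$.

Let $N,N'$ be further independent standard Wiener processes. For $a,b>0$ define noisy copies
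$$dX_a=\sqrt a\,dW+dN,\qquad dY_b=\sqrt b\,r\,dt+dN' .\tag{5}$$
Let $\mathcal X_a$ be generated by all increments of $X_a$, past and future, and $\mathcal O_{ab}$ by those of $X_a$ and $Y_b$. Put $\mathcal O_{a\infty}=\mathcal X_a\vee\sigma(r)$.

We shall show that there is a random matrix kernel $\gamma_{ab}(t,\tau)$, stationary in $t$, such that
$$\operatorname{Cov}\big(r(t),W(\varphi)\mid\mathcal O_{ab}\big)=\int\gamma_{ab}(t,\tau)\varphi(t-\tau)\,d\tau,\qquad \|\gamma_{ab}\|^2:=\int\mathbb E|\gamma_{ab}(0,\tau)|^2d\tau<\infty.\tag{6}$$
Here $|\cdot|$ is the Euclidean or Frobenius norm.

The kernel is a time-varying linear filter, with transfer function $G_{ab}(t,\omega)=\int\gamma_{ab}(t,\tau)e^{-i\omega\tau}d\tau$ in the sense of Zadeh (1950). It maps $e^{i\omega t}$ to $G_{ab}(t,\omega)e^{i\omega t}$. By Bochner's theorem this output has a nonnegative power spectrum $\varrho_{ab}(\omega,\cdot)$:
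$$e^{i\omega t}\,\mathbb E\operatorname{tr}\big[G_{ab}(t,\omega)G_{ab}(0,\omega)^*\big]=\int e^{i\omega't}\varrho_{ab}(\omega,d\omega').\tag{7}$$
The *cross-frequency transfer entropy*, from source frequency $\omega$ to target frequency $\omega'$, is the measure
$$\mathfrak T(d\omega,d\omega')=\frac{d\omega}{4\pi}\int_0^\infty\!\!\int_0^\infty\varrho_{ab}(\omega,d\omega')\,da\,db.\tag{8}$$

Finally, let $\mathcal W_t$ be generated by the increments of $W$ before $t$, and put
$$\Delta=\tfrac12\mathbb E\big|f_{\mathsf R}(y(0))-\mathbb E[f_{\mathsf R}(y(0))\mid\mathcal R_0\vee\mathcal W_0]\big|^2.\tag{9}$$
The *conditional Lyapunov exponents* $\lambda_1,\dots,\lambda_d$ are those of $\dot\Phi=J_{33}(y(t))\Phi$ along the stationary process (cf. Pecora and Carroll, 1990).

**Theorem 1.** *Under Assumption A, the kernel (6) exists for almost every $(a,b)$, and $\mathfrak T$ is a finite nonnegative measure with*
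$$\mathfrak T(\mathbb R^2)=\mathcal T-\Delta.\tag{10}$$
*If also, for some $c$ and all $y,v$,*
$$v^{\mathsf T}J_{33}(y)v\le c\,(1+|r|)\,|v|^2,\tag{11}$$
*then $\Delta\le\sum_i\max(\lambda_i,0)$. In particular, if (11) holds and no conditional exponent is positive, then $\mathfrak T(\mathbb R^2)=\mathcal T$.*

The proof occupies Appendices A–C.

Write the first marginal as $\mathfrak T(d\omega\times\mathbb R)=\mathfrak t(\omega)\,d\omega/4\pi$, and call $\mathfrak t$ the *source spectrum*. Define the error spectrum $m_a(\omega)$ by
$$\mathbb E\big|W(\varphi)-\mathbb E[W(\varphi)\mid\mathcal O_{a\infty}]\big|^2=\frac1{2\pi}\int\hat\varphi^*m_a\hat\varphi\,d\omega .$$
Let $S(\omega)$ be the spectral density of $r$. Let $K$ be the causal convolution operator defined by $\mathbb E[W(\varphi)r(\psi)]=\langle K\varphi,\psi\rangle$, with transfer function $\hat K(\omega)$.

**Theorem 2.** *Under Assumption A:*

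*(i) For almost every $\omega$,*
$$\mathfrak t(\omega)=\int_0^\infty\operatorname{tr}\Big[\frac I{1+a}-m_a(\omega)\Big]da.\tag{12}$$

*(ii) For a symmetric Borel set $D\subset\mathbb R$, we have $\mathfrak T(D\times\mathbb R)=0$ if and only if the component of $W$ in the band $D$ is independent of the pair consisting of $r$ and the component of $W$ outside $D$.*

*(iii) For almost every $\omega$, with $S^+$ the pseudo-inverse,*
$$\mathfrak t(\omega)\ge-\log\det\big(I-\hat K^*S^+\hat K\big).\tag{13}$$

**Theorem 3.** *Under Assumption A:*

*(i) If $(W,r)$ is jointly Gaussian, then $\mathfrak T$ is carried by the diagonal $\omega=\omega'$ and (13) is an equality. In particular, for a stable VOU process with drift matrix $A$ and $H=(i\omega I-A)^{-1}$, the source spectrum is Geweke's spectral GC:*
$$\mathfrak t(\omega)=\log\frac{\det S}{\det(S-H_{\mathsf R3}H_{\mathsf R3}^*)}.$$

*(ii) Conversely, if $\mathfrak T$ is carried by the diagonal, then $r=K\dot W+r'$ with $r'$ independent of $W$. If in addition $r$ is scalar and $\mathfrak T\ne0$, then $(W,r)$ is jointly Gaussian.*

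These are proved in Appendices D and E. Some remarks are in order.

1. A stability condition is needed even in the linear case. For a VOU process the $\lambda_i$ are the real parts of the eigenvalues of $A_{33}$, so our hypothesis is the continuous-time form of the condition in Geweke (1982). The bound on $\Delta$ is then attained (Section 3).
2. By (12), the source spectrum depends on the target only through $\sigma(r)$. It is thus unaffected by invertible filtering of the target, whether linear or not.
3. By ergodicity, $\varrho_{ab}(\omega,\{\omega\})=|\mathbb EG_{ab}(0,\omega)|^2$. The mean of the kernel accounts for same-frequency transfer, and its fluctuations for cross-frequency transfer.
4. The function $\iint\mathbb E[\,|G_{ab}(0,\omega)|^2\mid y(0)=y\,]\,da\,db$ is a nonnegative map on phase space and frequency. Its $\mu$-average is exactly $\mathfrak t(\omega)$.

### 2.1 Example: weak nonlinear coupling

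Let the source be a stable VOU process, and let $\xi$ be a linear function of it with unit variance and spectral distribution $s(d\omega)$. Let the scalar target obey
$$dr=\big(-r+\varepsilon h(\xi)\big)dt+dB,$$
where $h$ is smooth with bounded derivative. Denote by $h_k$ the coefficients of $h$ in the orthonormal Hermite polynomials.

**Proposition 1.** *Let $\omega_1,\omega_2,\dots$ be independent with distribution $s$. As $\varepsilon\to0$, in total variation,*
$$\varepsilon^{-2}\,\mathfrak T\longrightarrow\frac12\sum_{k\ge1}h_k^2\,\operatorname{Law}\big(\omega_1,\ \omega_1+\dots+\omega_k\big).\tag{14}$$

The proof is in Appendix F. The linear part of the coupling contributes to the diagonal. If the source spectrum peaks at $\pm\omega_0$, the quadratic part carries information from $\omega_0$ to $0$ and $2\omega_0$, and higher terms give the higher combination frequencies.

### 2.2 Example: the Lorenz system

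Take $\Sigma=\nu I$, for any $\nu>0$, and positive parameters in the drift
$$f(y)=\big(\sigma(y_2-y_1),\ \ y_1(\rho-y_3)-y_2,\ \ y_1y_2-\beta y_3\big).\tag{15}$$
Condition (2) holds with $M=I$ and $y_*=(0,0,\rho+\sigma)$. The diagonal entries of the Jacobian are the negative constants $-\sigma,-1,-\beta$. By Theorem 1, the decomposition is therefore exact for each single variable as source.

**Corollary 1.** *For this system, the TE from $y_3$ to $(y_1,y_2)$ is positive, equals $\mathfrak T(\mathbb R^2)$, and has no mass on the diagonal.*

*Proof.* Changing the signs of $y_1,y_2$ and $N'$ preserves the joint law, $W$ and $\mathcal O_{ab}$, and changes the sign of $\gamma_{ab}$. Hence $\mathbb EG_{ab}=0$, and remark 3 applies.

Suppose $\mathcal T=0$. Since $y_1\ne0$ almost surely, (4) makes $y_3$, and hence $W$, a function of $r$. Then $m_a=0$ and (12) diverges, contradicting Theorem 1. ∎

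The same symmetry makes all cross-covariances between $y_3$ and $(y_1,y_2)$ vanish. Linear spectral GC for this link is thus zero at every frequency.

## 3 Spectral decomposition of conditional transfer entropy

If $f_2$ does not depend on the source, then $\mathcal T_{3\to1|2}=\mathcal T$ and Section 2 applies. In general we have a single-frequency result, obtained by a different construction.

Put $g=f_1-\hat f_1$. The innovation of $y_1$ is $dB_1$ given the full history, and $dV=dB_1+g\,dt$ given the reduced history. Geweke's conditional measure is built from the transfer function between these two innovations. We show that, also for nonlinear systems, their cross-spectrum is the boundary value of
$$Q(z)=I-\int_0^\infty e^{-zt}C(t)\,dt,\qquad C(t)=\mathbb E[g(t)g(0)^{\mathsf T}].\tag{16}$$

**Theorem 4.** *Under Assumption A, $Q(z)$ is a contraction for $\operatorname{Re}z>0$. Hence $\mathfrak f(\omega)=-2\log|\det Q(i\omega)|$ is nonnegative, and*
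$$\mathcal T_{3\to1|2}=\frac1{4\pi}\int\mathfrak f(\omega)\,d\omega+\sum_k\operatorname{Re}z_k+\frac{\varsigma(\mathbb R)}{2\pi}.\tag{17}$$
*Here the $z_k$ are the zeros of $\det Q$ in the open right half-plane, and $\varsigma\ge0$ is the singular measure in its canonical factorisation. The last two terms vanish precisely when $\det Q$ is minimum-phase (outer), for instance when $\int_0^\infty\|C(t)\|\,dt<1$.*

The proof is in Appendix G.

For a stable VOU process, let $P$ be the stabilising solution of the Riccati equation $A_{33}P+PA_{33}^{\mathsf T}+I=PA_{\mathsf R3}^{\mathsf T}A_{\mathsf R3}P$ of Barnett et al. (2025). The Kalman filter error has covariance $P$ and drift matrix $A^c=A_{33}-PA_{\mathsf R3}^{\mathsf T}A_{\mathsf R3}$. Thus $C(t)=A_{13}e^{A^ct}PA_{13}^{\mathsf T}$ for $t\ge0$, and
$$\det Q(z)=\frac{\det(zI-A_{33}+PA_{23}^{\mathsf T}A_{23})}{\det(zI-A^c)}.\tag{18}$$
This gives the conditional spectral GC in continuous time.

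If $y_2$ is empty, $V$ spans the same linear space as $r$, and the part of its spectrum due to $W$ is $I-QQ^*$. Hence $\mathfrak f=\mathfrak t$ for such a VOU process. Comparing (10) with (17) and (18) then gives $\Delta=\sum_i\max(\lambda_i,0)$.

## 4 Discussion

Geweke's decomposition is the diagonal case of a decomposition which needs neither linearity nor Gaussianity. The same frequency is not in general sent and received, and Theorem 3 shows that this is the rule: for a scalar target, any non-Gaussian coupling to the source noise produces off-diagonal mass. In the Lorenz system it can account for an entire link.

*Limitations:* We assume additive noise. The cross-frequency theorem concerns transfer from a source to all remaining variables, and assigns no frequency to $\Delta$. We have not obtained a cross-frequency decomposition of general conditional TE, and we do not claim that $\mathfrak f$ and $\mathfrak t$ agree for nonlinear systems. Allocation over target frequencies uses the convention that the noise in $Y_b$ is white, so the filter invariance of remark 2 is asserted only for the source spectrum.

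*Future directions:* The kernel (6) is a posterior covariance in a smoothing problem, which suggests computing it by posterior sampling from a fitted Langevin model. The statistical properties of such an estimator remain to be studied. In the proof of (10), the Markov property enters only through Lemma 1. An analogue of that lemma would extend the identity to stationary delay equations.

# Appendices

## A Transfer entropy as an information rate

We use the following identity (Duncan, 1970; Kadota et al., 1971; Liptser and Shiryaev, 2001, Chs. 7 and 16). Let $dU=u\,dt+dB$ with $U(0)=0$, where $B$ is a Wiener process for a filtration $\mathcal H_t$, and $u$ is adapted with $\mathbb E\int_0^T|u|^2dt<\infty$. Then for $\mathcal G\subset\mathcal G'\subset\mathcal H_0$,
$$I(U_{[0,T]};\mathcal G'\mid\mathcal G)=\frac12\int_0^T\mathbb E\big|\mathbb E[u(t)\mid\mathcal G',U_{[0,t]}]-\mathbb E[u(t)\mid\mathcal G,U_{[0,t]}]\big|^2dt.\tag{A1}$$
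We take $U=r-r(0)$, and let $\mathcal H_t$ be the history of $y$ enlarged by $\mathcal W_\infty$. Since $B$ and $W$ are independent, $B$ is a Wiener process for this filtration.

Let $I_T=I(W_{[0,T]};r_{[0,T]})$, where $W_{[0,T]}$ denotes increments. These are independent of $r(0)$, so (A1) computes $I_T$ with $\mathcal G=\sigma(r(0))$ and $\mathcal G'=\mathcal G\vee\sigma(W_{[0,T]})$. Increments of $W$ after $t$ may be dropped from the conditioning, being independent of the history up to $t$. Stationarity, martingale convergence and Pythagoras' theorem give
$$\lim_{T\to\infty}\frac{I_T}T=\tfrac12\mathbb E\big|\mathbb E[f_{\mathsf R}(y(0))\mid\mathcal R_0\vee\mathcal W_0]-\hat f_{\mathsf R}(0)\big|^2=\mathcal T-\Delta.\tag{A2}$$

Now assume (11). The bound on $\Delta$ adapts the partition argument of Ruelle (1978). Put $\mathcal G_t=\mathcal R_t\vee\mathcal W_\infty$ and $Z_t=\lfloor x(t)/\delta\rfloor$, componentwise. The entropy of $Z_t$ is finite. By Pythagoras' theorem and (A1),
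$$T\Delta=\frac12\int_0^T\mathbb E\big|f_{\mathsf R}-\mathbb E[f_{\mathsf R}\mid\mathcal G_t,Z_0]\big|^2dt+\mathbf H(Z_0\mid\mathcal G_0)-\mathbf H(Z_0\mid\mathcal G_T).\tag{A3}$$
Stationarity gives $\mathbf H(Z_0\mid\mathcal G_0)=\mathbf H(Z_T\mid\mathcal G_T)$. The entropy difference is therefore at most $\mathbf H(Z_T\mid Z_0,\mathcal G_T)$.

Let $d\tilde x=f_3(r,\tilde x)\,dt+dW$ with $\tilde x(0)=\delta Z_0$. Then $\tilde x(t)$ is determined by $Z_0$ and $\mathcal G_t$. By (11), on $[0,T]$,
$$|x-\tilde x|\le\delta\sqrt d\,\exp\Big(c\int_0^T(1+|r|)\,dt\Big),$$
and the exponential has moments of all orders. Hence the integral in (A3) is $O(\delta^2)$.

Let $\tilde\Phi$ be the fundamental matrix of $J_{33}(r,\tilde x)$ at time $T$. The same exponential dominates it. As $\delta\to0$ we therefore have, in $L^2$,
$$\tilde\Phi\to\Phi(T),\qquad \delta^{-1}\big(x(T)-\tilde x(T)\big)-\tilde\Phi e\to0,$$
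where $e=x(0)/\delta-Z_0$ satisfies $|e|\le\sqrt d$.

Adding an independent uniform variable on the unit cube to $Z_T$ turns its conditional entropy into a differential entropy. Bound this by the cross-entropy against $\mathcal N(\tilde x(T)/\delta,\ I+\tilde\Phi\tilde\Phi^{\mathsf T})$ and let $\delta\to0$. The result is
$$T\Delta\le\tfrac12\mathbb E\log\det\big(I+\Phi(T)\Phi(T)^{\mathsf T}\big)+c_d,$$
with $c_d$ depending only on $d$. Divide by $T$. Since $\mathbb E\|J_{33}\|<\infty$, the multiplicative ergodic theorem holds in $L^1$, and $\Delta\le\sum_i\max(\lambda_i,0)$.

## B Decay of conditional correlations

Call a random variable *local* if it is a function of $y$ on a bounded time interval. Let $\mathcal O^L_{ab}$ be generated by the increments of the copies (5) on $[-L,L]$.

**Lemma 1.** *Fix $a>0$, $b_0<\infty$ and a local $F\in L^8$. There is a constant $c$ such that, for all large integers $L$, all $b\le b_0$ and all $|t|\le L$,*
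$$\mathbb E\big|\operatorname{Cov}(F,r(t)\mid\mathcal O^L_{ab})\big|^2\le c\,(1+|t|)^{-2}.$$

*Proof.* **Transition densities.** Let $o$ denote the increments of $(X_a,Y_b)$ on $[0,1]$, and let $\pi_0$ be their law when $b=0$. The process $(y,X_a-\sqrt a\,x,Y_b)$ has identity diffusion matrix and locally bounded drift, and does not explode. Given $y(0)$, its increments on $[0,1]$ therefore have a law equivalent to Wiener measure (Liptser and Shiryaev, 2001, Ch. 7).

Under Wiener measure $o$ has law $\pi_0$, and $y(1)$ given $o$ is a nondegenerate Gaussian. So, given $y(0)=z$, the pair $(o,y(1))$ has a strictly positive density $p(z,o,\cdot)$ with respect to $\pi_0\otimes\mu$. Over two time units the density is
$$q(z,\mathbf o,\tilde z)=\int p(z,o,u)\,p(u,\tilde o,\tilde z)\,\mu(du),\qquad\mathbf o=(o,\tilde o).$$

Call $(z,\mathbf o,\tilde z)$ *good* if
$$\mu\{u:p(z,o,u)\ge\delta\}\ge\tfrac34,\qquad\mu\{u:p(u,\tilde o,\tilde z)\ge\delta\}\ge\tfrac34,\qquad q(z,\mathbf o,\tilde z)\le\delta^{-1}.$$
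We claim that a single $\delta>0$ makes the probability of a good triple at least $7/8$ for all $b\le b_0$.

The likelihood ratio of $b$ against $0$ is $\exp(\sqrt b\int r^{\mathsf T}dY-\frac b2\int|r|^2dt)$. By Scheffé's lemma, $p$ and $q$ depend continuously on $b$ in $L^1$ of the product reference measures. For $b\in[0,b_0]$ they thus form compact families of positive functions. Consequently they are uniformly integrable, and the reference measure of $\{p<\delta\}$ tends to zero uniformly with $\delta$. By Markov's inequality, so does the reference measure of the bad triples. Uniform integrability transfers this to their probability, proving the claim.

**Two replicas.** Suppose $F$ depends on $[-k,k]$, with $k$ an integer, and $t\ge k+2m$. Negative $t$ is treated in the same way with the roles of the two variables exchanged, and bounded $t$ needs only the Cauchy-Schwarz inequality.

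Put $z_i=y(k+2i)$ for $0\le i\le m$, and let $\mathbf o_i$ be the observations between $z_{i-1}$ and $z_i$. By the Markov property and Bayes' formula, the conditional density of $(z_i)$ given $\mathcal O=\mathcal O^L_{ab}$ has the form
$$\alpha(z_0)\prod_{i=1}^mq(z_{i-1},\mathbf o_i,z_i)\ \alpha'(z_m).$$
Given $\mathcal O$ and $(z_i)$, the variables $F$ and $r(t)$ are independent, with means of the form $\bar F(z_0)$ and $\bar r(z_m)$. Let $(z'_i)$ be a conditionally independent copy of $(z_i)$ given $\mathcal O$. Then
$$\operatorname{Cov}(F,r(t)\mid\mathcal O)=\tfrac12\mathbb E[\Xi\mid\mathcal O],\qquad\Xi=\big(\bar F(z_0)-\bar F(z_0')\big)\big(\bar r(z_m)-\bar r(z_m')\big).$$

Define
$$w_i=q(z_{i-1},\mathbf o_i,z_i)\,q(z'_{i-1},\mathbf o_i,z'_i),\qquad w_i^*=q(z_{i-1},\mathbf o_i,z'_i)\,q(z'_{i-1},\mathbf o_i,z_i).$$
In the joint density write $w_i=\min(w_i,w_i^*)+(w_i-w_i^*)_+$ and expand the product. Exchanging $z_j$ with $z_j'$ for all $j\ge i$ interchanges $w_i$ and $w_i^*$, preserves every other factor, and reverses the sign of $\Xi$. Every term containing a minimum therefore integrates to zero, leaving
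$$\operatorname{Cov}(F,r(t)\mid\mathcal O)=\tfrac12\mathbb E[\Xi\,\Pi\mid\mathcal O],\qquad\Pi=\prod_{i=1}^m(1-w_i^*/w_i)_+ .\tag{B1}$$

**Counting good steps.** If step $i$ is good for both replicas, each factor of $w_i^*$ is at least $\delta^2/2$. Hence $w_i^*/w_i\ge\delta^6/4$.

Each replica, taken jointly with the observations, has the original law. Its indicators of bad steps thus form a bounded stationary sequence with mean at most $1/8$. This sequence is exponentially strongly mixing, at a rate independent of $b$. The centred sum of $m$ such terms has eighth moment $O(m^4)$ (Yokoyama, 1980). So the probability of more than $m/4$ bad steps is $O(m^{-4})$, and
$$\mathbb E\Pi\le(1-\delta^6/4)^{m/2}+O(m^{-4}).$$
Since $0\le\Pi\le1$, Jensen's and Hölder's inequalities bound the mean square of (B1) by $4\|F\|_8^2\|r(0)\|_8^2(\mathbb E\Pi)^{1/2}=O(m^{-2})$. ∎

## C Proof of Theorem 1

We need two finite-dimensional facts. Let $\xi$ be a random vector and $F$ a random variable, both in $L^4$, and let $\mathcal G$ be a $\sigma$-field. Put $\xi_a=\sqrt a\,\xi+\zeta$, with $\zeta$ standard normal and independent of all three. Then
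$$I(\xi;\mathcal G)=\frac12\int_0^\infty\mathbb E\big|\mathbb E[\xi\mid\xi_a,\mathcal G]-\mathbb E[\xi\mid\xi_a]\big|^2da,\tag{C1}$$
$$\mathbb E\big|\mathbb E[F\mid\xi_{b_0},\mathcal G]-\mathbb E[F\mid\mathcal G]\big|^2=\int_0^{b_0}\mathbb E\big|\operatorname{Cov}(F,\xi\mid\xi_b,\mathcal G)\big|^2db.\tag{C2}$$
For (C1), apply the I-MMSE formula of Guo et al. (2005) to both terms of $I(\xi_a;\mathcal G)=I(\xi;\xi_a)-I(\xi;\xi_a\mid\mathcal G)$. Then let $a\to\infty$, using data processing and lower semicontinuity. Equation (C2) is the Itô isometry for the filtering equation of Fujisaki et al. (1972), for a constant signal with $b$ as time.

**Lemma 2.** *For local $F\in L^8$, $a>0$ and $0<b_0\le\infty$,*
$$\mathbb E\big|\mathbb E[F\mid\mathcal O_{ab_0}]-\mathbb E[F\mid\mathcal X_a]\big|^2=\int_0^{b_0}\!\!\int_{\mathbb R}\mathbb E\big|\operatorname{Cov}(F,r(t)\mid\mathcal O_{ab})\big|^2dt\,db.\tag{C3}$$

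*Proof.* First let $b_0<\infty$. Apply (C2) with $\mathcal G$ generated by $X_a$ on $[-L,L]$, and with $\xi$ consisting of finitely many coordinates of $r$ in an orthonormal basis of $L^2[-L,L]$. For any conditioning, the coordinates beyond the $j$th contribute at most $\|F\|_4^2\|r_{>j}\|_4^2$ to the integrand, where $r_{>j}$ is the corresponding projection of $r$. This tends to zero with $j$. Martingale convergence therefore gives (C3) for the window $[-L,L]$.

Now let $L\to\infty$. The conditional covariances converge in $L^2$, and Lemma 1 provides an integrable dominating function.

Finally, $Y_b(\psi)/\sqrt b\to r(\psi)$ as $b\to\infty$. So $\bar F=\mathbb E[F\mid\mathcal O_{a\infty}]$ is an $L^2$ limit of $\mathcal O_{ab}$-measurable variables. Hence $\mathbb E[F\mid\mathcal O_{ab}]=\mathbb E[\bar F\mid\mathcal O_{ab}]\to\bar F$, which gives the case $b_0=\infty$. ∎

Let $(\varphi_j)$ be an orthonormal basis of $L^2([0,1];\mathbb R^d)$, with integer translates $\varphi_{kj}$. The variables $W(\varphi_{kj})$ are independent standard normals. For integer $T$, apply (C1) to finitely many of those with $0\le k<T$, taking $\mathcal G=\sigma(r_{[0,T]})$. Each coordinate contributes
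$$\mathbb E\big|\mathbb E[W(\varphi_{kj})\mid\xi_a,\mathcal G]\big|^2-\frac a{1+a}.$$
This is nonnegative, and it increases when more of $X_a$ or $r$ is observed. By monotone convergence, $I_T$ is half the integral of the sum of all contributions for the window $[0,T]$.

Each contribution is at most its value for the whole time axis. For blocks at distance at least $L$ from both ends, it is at least its value for a window extending $L$ on either side of the block. Let $T\to\infty$ and then $L\to\infty$. With (A2), this gives
$$\mathcal T-\Delta=\frac12\int_0^\infty\sum_j\mathbb E\big|\mathbb E[W(\varphi_j)\mid\mathcal O_{a\infty}]-\mathbb E[W(\varphi_j)\mid\mathcal X_a]\big|^2da.$$

Apply Lemma 2 to each $W(\varphi_j)$, and use stationarity to fold the time integral onto $[0,1]$:
$$\mathcal T-\Delta=\frac12\iint\!\int_0^1\sum_{k,j}\mathbb E\big|\operatorname{Cov}(r(t),W(\varphi_{kj})\mid\mathcal O_{ab})\big|^2dt\,da\,db.$$
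The sum is the squared Hilbert-Schmidt norm of the bounded operator $\varphi\mapsto\operatorname{Cov}(r(t),W(\varphi)\mid\mathcal O_{ab})$, which takes values in the square-integrable random vectors. By stationarity this norm does not depend on $t$. The left side is finite, so the operator is Hilbert-Schmidt for almost every $(a,b)$. It therefore has a kernel as in (6), and
$$\mathcal T-\Delta=\frac12\iint\|\gamma_{ab}\|^2\,da\,db.\tag{C4}$$

By Plancherel's theorem, $\int\varrho_{ab}(\omega,\mathbb R)\,d\omega=2\pi\|\gamma_{ab}\|^2$. This proves (10). The bound on $\Delta$ was proved in Appendix A. ∎

## D Proof of Theorem 2

(i) Take $F=W(\varphi)$ in (C3), with $\varphi$ compactly supported and $b_0=\infty$. The error variance of $W(\varphi)$ given $\mathcal X_a$ is $\|\varphi\|^2/(1+a)$. Stationarity and Plancherel's theorem turn (C3) into
$$\int\hat\varphi^*\Big[\frac I{1+a}-m_a\Big]\hat\varphi\,d\omega=\int\hat\varphi^*\Big[\int_0^\infty\mathbb E\,G_{ab}^*G_{ab}\,db\Big]\hat\varphi\,d\omega.$$
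The bracketed matrices thus agree almost everywhere. Taking traces and integrating over $a$ gives (12).

(ii) Suppose the stated independence holds. Then $\mathbb E[W(\varphi)\mid\mathcal O_{a\infty}]=\mathbb E[W(\varphi)\mid\mathcal X_a]$ whenever $\hat\varphi$ vanishes outside $D$. So the integrand in (12) vanishes on $D$.

Conversely, if $\mathfrak t=0$ on $D$, this equality of conditional expectations holds for almost every $a$. Fix such an $a$ and put
$$U=W(\varphi)-\sqrt a\,N(\varphi)=(1+a)\big(W(\varphi)-\mathbb E[W(\varphi)\mid\mathcal X_a]\big).$$
Then $\mathbb E[U\mid\mathcal O_{a\infty}]=0$. For $\varphi'\perp\varphi$ define
$$\chi(\theta)=\mathbb E\,e^{iW(\theta\varphi+\varphi')+ir(\psi)},\qquad E_\theta=e^{iX_a(\theta\varphi+\varphi')/\sqrt a+ir(\psi)}.$$
Integrating out $N$ gives, for any $\varphi$,
$$\mathbb E E_\theta=c_\theta\,\chi(\theta),\qquad\mathbb E[UE_\theta]=-ic_\theta\big(\chi'(\theta)+\theta\|\varphi\|^2\chi(\theta)\big),\tag{D1}$$
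where $c_\theta=\exp(-\|\theta\varphi+\varphi'\|^2/2a)$. In the present case $\mathbb E[UE_\theta]=0$, so $\chi(1)=e^{-\|\varphi\|^2/2}\chi(0)$. Letting $\varphi'$ range over the functions with spectrum outside $D$ proves the independence.

(iii) The best linear estimate of $\dot W$ from $r$ has error spectrum $\mathcal E=I-\hat K^*S^+\hat K$. Including $X_a$ reduces this to $\mathcal E(I+a\mathcal E)^{-1}$. The conditional mean does at least as well, so $m_a\le\mathcal E(I+a\mathcal E)^{-1}$. For each eigenvalue $e$ of $\mathcal E$,
$$\int_0^\infty\Big(\frac1{1+a}-\frac e{1+ae}\Big)da=-\log e .$$
Summing over the eigenvalues gives (13). ∎

## E Proof of Theorem 3

(i) For jointly Gaussian variables, conditional covariances are deterministic and conditional means are linear. The first fact puts $\varrho_{ab}(\omega,\cdot)$ at $\omega$. The second gives equality in (13). For a VOU process, $\hat K=H_{\mathsf R3}$.

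(ii) Subtract the mean from $r$. By mixing, its spectral density is bounded, so $\psi\mapsto r(\psi)$ extends continuously to $L^2$. Suppose $\mathfrak T$ is diagonal. Then for almost every $(a,b)$ the kernel is invariant under time shifts, hence deterministic by ergodicity. All limits below are taken through such values of $(a,b)$.

Fix a bounded, compactly supported $\psi$. Say that a square-integrable function $F$ of the path of $y$ has *property $\mathsf P$ given $\mathcal G$* if, for some constant $c$ and all real $\theta$,
$$\operatorname{Cov}\big(F,e^{i\theta r(\psi)}\mid\mathcal G\big)=i\theta c\;\mathbb E\big[e^{i\theta r(\psi)}\mid\mathcal G\big].$$
Here the covariance is bilinear. Necessarily $c=\mathbb E\operatorname{Cov}(F,r(\psi)\mid\mathcal G)$.

The variables with this property form a closed linear subspace of $L^2$. The property also survives strong $L^2$ limits of the conditional expectation operators, of which we use two:

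- As $b\to0$, $\mathbb E[\,\cdot\mid\mathcal O_{ab}]\to\mathbb E[\,\cdot\mid\mathcal X_a]$, by Lemma 2 and density of the bounded local variables.
- As $a\to0$, $\mathbb E[\,\cdot\mid\mathcal X_a]\to\mathbb E$, since the maximal correlation of $W$ and $X_a$ is $\sqrt{a/(1+a)}$.

**Step 1: $W(\varphi)$ has property $\mathsf P$ given $\mathcal O_{ab}$.** By hypothesis, $c=\operatorname{Cov}(W(\varphi),r(\psi)\mid\mathcal O_{ab})$ is constant. Change measure by the density
$$\exp\big(-\theta N'(\psi)/\sqrt b-\theta^2\|\psi\|^2/2b\big).$$
By the Cameron-Martin theorem this only translates $Y_b$ by a deterministic function, so the conditional covariance is still $c$. On the other hand, the density is $e^{\theta r(\psi)}$ times an $\mathcal O_{ab}$-measurable factor. Therefore
$$\frac d{d\theta}\,\frac{\mathbb E[W(\varphi)e^{\theta r(\psi)}\mid\mathcal O_{ab}]}{\mathbb E[e^{\theta r(\psi)}\mid\mathcal O_{ab}]}=c$$
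almost surely for all rational $\theta$, and hence for all real $\theta$. Integrate from $0$ and clear the denominator. Since $r(\psi)$ has Gaussian tails, both sides are entire in $\theta$. Continuing to the imaginary axis gives the claim.

**Step 2: the channel is additive.** Let $b\to0$. Then $W(\varphi)$ has property $\mathsf P$ given $\mathcal X_a$, with $c=\langle K\varphi,\psi\rangle/(1+a)$. In the notation of (D1), with $\varphi'=0$, this gives $\mathbb E[UE_\theta]=i\langle K\varphi,\psi\rangle\,\mathbb EE_\theta$. Solving for $\chi$,
$$\mathbb E\,e^{iW(\varphi)+ir(\psi)}=e^{-\|\varphi\|^2/2-\langle K\varphi,\psi\rangle}\;\mathbb E\,e^{ir(\psi)}.\tag{E1}$$
Replace $\varphi$ by $\varphi-K^*\psi$. The right side becomes $e^{-\|\varphi\|^2/2}$ times a function of $\psi$ alone. So $r'=r-K\dot W$ is independent of $W$.

**Step 3: Gaussianity.** Given $r'$, the processes $W,N,N'$ are independent Wiener processes. Shift their derivatives in the direction $(\varphi,-\sqrt a\,\varphi,-\sqrt b\,K\varphi)$. This fixes both noisy copies, and changes $r(\psi)$ at rate $\langle K\varphi,\psi\rangle$. Gaussian integration by parts gives
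$$\mathbb E\big[\big(W(\varphi)-\sqrt aN(\varphi)-\sqrt bN'(K\varphi)\big)e^{i\theta r(\psi)}\mid\mathcal O_{ab}\big]=i\theta\langle K\varphi,\psi\rangle\,\mathbb E\big[e^{i\theta r(\psi)}\mid\mathcal O_{ab}\big].$$
Taking $\theta=0$ shows that the factor in parentheses has conditional mean zero. It differs from $(1+a)W(\varphi)+b\,r(K\varphi)$ by an $\mathcal O_{ab}$-measurable term, so the latter has property $\mathsf P$ given $\mathcal O_{ab}$. By Step 1, so does $r(K\varphi)$. Letting $b\to0$ and then $a\to0$, we find that $r(K\varphi)$ has property $\mathsf P$ unconditionally.

Now let $r$ be scalar and $\mathfrak T\ne0$. Then $K\ne0$, since otherwise Step 2 makes $r$ independent of $W$. A nonzero causal transfer function is nonzero almost everywhere, so $K$ has dense range. Hence $r(\psi)$ itself has property $\mathsf P$. Its characteristic function $\chi_0$ then satisfies $\chi_0'(\theta)=-c\theta\chi_0(\theta)$, so $r(\psi)$ is Gaussian. Joint Gaussianity follows from (E1). ∎

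## F Proof of Proposition 1

Realise all values of $\varepsilon$ with the same $W,B,N,N'$. With $\hat\ell(\omega)=(1+i\omega)^{-1}$, we have $r=\ell*\dot B+\varepsilon\,\ell*h(\xi)$. The first term is Gaussian and independent of $W$. Conditioning first on $\mathcal O_{ab}$ together with $W$ therefore gives
$$\operatorname{Cov}(r(t),W(\varphi)\mid\mathcal O_{ab})=\varepsilon\operatorname{Cov}\big((\ell_b*h(\xi))(t),W(\varphi)\mid\mathcal O_{ab}\big),\qquad\hat\ell_b=\frac{\hat\ell}{1+b|\hat\ell|^2}.\tag{F1}$$

The target is a function of the increments $\varepsilon h(\xi)\,dt+dB$. The proofs of Lemmas 1 and 2 use only that the observed signal is a continuous function of the state with polynomial growth. Apply Lemma 2 to the source alone, with signal $h(\xi)$ and $b_0=\varepsilon^2$. It shows that $\mathbb E[F\mid\mathcal O_{ab}]\to\mathbb E[F\mid\mathcal X_a]$ in $L^2$ as $\varepsilon\to0$, for every square-integrable function $F$ of $W$. The variables in (F1) have moments of all orders. So the covariance on its right side converges in $L^2$ to the one given $\mathcal X_a$.

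Write $\xi=\kappa*\dot W$, so that $|\hat\kappa|^2d\omega=2\pi s(d\omega)$. Gaussian integration by parts gives
$$\operatorname{Cov}\big(h(\xi(t)),W(\varphi)\mid\mathcal X_a\big)=\frac{(\kappa*\varphi)(t)}{1+a}\;\mathbb E[h'(\xi(t))\mid\mathcal X_a].$$
By the Hermite expansion of $h'$, the limiting kernel has spectrum
$$\varrho_{ab}(\omega,d\omega')=\frac{|\hat\kappa(\omega)|^2\,|\hat\ell_b(\omega')|^2}{(1+a)^2}\sum_{k\ge1}k\,h_k^2\Big(\frac a{1+a}\Big)^{k-1}s^{*(k-1)}(d\omega'-\omega).$$
Since $\int_0^\infty|\hat\ell_b|^2db=1$ and $\int_0^\infty ka^{k-1}(1+a)^{-k-1}da=1$, substitution in (8) gives the right side of (14). Its mass is $\frac12\operatorname{Var}h(\xi)$.

By (4) and (C4), $\iint\|\gamma_{ab}/\varepsilon\|^2da\,db\le\operatorname{Var}h(\xi)$. Thus the rescaled kernels converge on each basis function for each $(a,b)$, and their total norm never exceeds that of the limit. They therefore converge in that norm. The measure (8) of any set is half the squared norm of an orthogonal projection of the kernel, so the measures converge in total variation. ∎

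## G Proof of Theorem 4

By the innovations theorem, $V$ is a standard Wiener process whose increments are adapted to $\mathcal R_t$. The variable $g(t)$ is orthogonal to past increments of $V$ and to future increments of $B_1$. Since $dB_1=dV-g\,dt$,
$$\mathbb E[g(t)B_1(\psi)]=-\int_{-\infty}^tC(t-u)\psi(u)\,du.$$
For compactly supported $\varphi,\psi$ it follows that
$$\mathbb E[V(\varphi)B_1(\psi)]=\big\langle\varphi,\ \psi-(C\mathbf 1_{t>0})*\psi\big\rangle.$$
The left side is at most $\|\varphi\|\|\psi\|$ in modulus. The causal convolution on the right is thus a contraction on $L^2$, and so is its transfer function $Q(z)$ for $\operatorname{Re}z>0$.

The covariance $C$ is bounded and continuous. Hence $u(I-Q(u))\to C(0)$ as $u\to+\infty$, and
$$-u\log|\det Q(u)|\to\operatorname{tr}C(0)=2\mathcal T_{3\to1|2}.$$
The canonical factorisation of a bounded analytic function (Garnett, 1981, Ch. II) gives
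$$-\log|\det Q(u)|=cu+\frac1\pi\int\frac u{u^2+\omega^2}\Big(\tfrac12\mathfrak f(\omega)\,d\omega+\varsigma(d\omega)\Big)+\frac12\sum_k\log\Big(1+\frac{4u\operatorname{Re}z_k}{|u-z_k|^2}\Big),$$
with $c\ge0$. Multiply by $u$ and let $u\to\infty$. The limit is finite, so $c=0$, and Fatou's lemma gives $\sum_k\operatorname{Re}z_k<\infty$. The integral converges monotonically.

By (16), $\operatorname{Re}z_k\le\sup_t\|C(t)\|$. So for large $u$ the $k$th zero contributes at most $8\operatorname{Re}z_k$, and its contribution tends to $2\operatorname{Re}z_k$. Dominated convergence gives (17).

Finally, if $\int_0^\infty\|C\|\,dt<1$, then $\det Q$ is bounded away from zero and hence is outer. ∎
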